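\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\tl}{\tilde{\bm{\lambda}}}
\newcommand{\dl}{\Delta\bm{\lambda}}
\newcommand{\vw}{\bm{w}}
\newcommand{\wb}{\bar{\bm{w}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Neuc-MDS Revisited: Error Analysis Through Entrywise Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Deng, Gao, Lu, Luo, Sun and Xin on non-Euclidean multidimensional scaling (Neuc-MDS). The theorem splits the STRESS of a spectral embedding into three terms and minimizes the lower bound formed by the first two. The idea is that all three terms are already present in the square of a single entry of the error matrix. A second expansion of squares gives the minimizer, and the only inequality used is $x^2\ge0$. We make explicit a centering condition on which the original proof relies, and determine the error exactly when it fails. We also derive both accompanying results on eigenvalue selection from one concavity argument.
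\end{abstract}

\section{Introduction}

Dissimilarities measured on real data are often not squared Euclidean distances. They may violate the triangle inequality or take negative values. Such data can still be represented by vectors if the inner product is allowed to be indefinite, and one then wants to know how much accuracy is lost by using few coordinates.

\textbf{Background on Neuc-MDS.}
Classical multidimensional scaling (cMDS)~\cite{torgerson} builds coordinates from the largest positive eigenvalues of a centered Gram matrix. Deng et al.~\cite{deng} proposed Neuc-MDS, which retains eigenvalues of either sign, and Neuc-MDS$^+$, which also adjusts the retained values. Both rest on the main theorem of that paper~\cite[Theorem~6]{deng}. It writes STRESS, the total squared error of the dissimilarities, as $\tilde C_1+\tilde C_2+\tilde C_3$, and finds the adjustment that minimizes the lower bound $\tilde C_1+\tilde C_2$.

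The proof in~\cite[Appendix~B]{deng} conjugates the error matrix by a Householder reflector and cuts it into blocks. Each of the three terms then needs its own calculation, supported by four lemmas, two of which come from~\cite{hayden,qi}. The minimization takes two further stages.

\textbf{Our Contributions.}
We work with the entries of the error matrix as they are. Our proofs assume nothing beyond the spectral theorem.
\begin{itemize}[leftmargin=*]
\item We prove the main theorem by two expansions of squares (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}, which uses no lemma and is independent of the other appendices.
\item We prove the two selection results~\cite[Theorem~3 and Proposition~8]{deng} together, by showing that the discarded eigenvalues may be taken consecutive (Theorem~\ref{thm:select}).
\item We show that the printed decomposition can fail if the embedding is not centered. We give the missing term and show that the minimized lower bound holds in every case (Proposition~\ref{prop:uncentered}).
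\end{itemize}

\section{Related Work}\label{sec:related}

Embeddings with indefinite inner products are classical; see Gower~\cite{gower}. We discuss the work closest to our proofs.

\textbf{Error Analysis of MDS.}
The three-term decomposition and its Householder proof originate with Sonthalia, Van Buskirk, Raichel and Gilbert~\cite{sonthalia}, who treat cMDS. Their lower bound algorithm already spreads the discarded trace over the remaining coordinates, and their Proposition~1 contains the denominator $k+1$. The statements in the indefinite setting, including the optimal shift, are due to~\cite{deng}.

\textbf{Gram Matrices and Squared Distances.}
Critchley~\cite{critchley} studied the linear map from centered Gram matrices to squared distance matrices; see~\cite[Section~3.2]{criscitiello} for a recent account of its spectral properties. The closest formula to ours is
\begin{equation}\label{eq:known}
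\mathrm{STRESS}=4\norm{E}_F^2+2n\sum_i E_{ii}^2+2(\tr E)^2,
\end{equation}
where $E$ is the difference of two centered Gram matrices. Zeng, Zhang, Chen and Sun~\cite[Equation~(2.4)]{zeng} state it for Euclidean configurations. The sum of our entrywise identity is equivalent to~\eqref{eq:known}, and we claim no novelty for that formula.

One could assemble a proof of the main theorem by establishing~\eqref{eq:known} and then following~\cite{deng}. After regrouping the trace term, that route still needs three estimates: Cauchy--Schwarz on the diagonal of $E$ for the lower bound, Cauchy--Schwarz on the eigenvalue shifts, and the minimization of a quadratic. It must also match the equality cases of the last two. Our proof dispenses with these steps. It groups the terms before summing, so that $\tilde C_3$ appears as a sum of squares, and it expands around the minimizer, so that the linear terms cancel.

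\textbf{Subset Selection.}
In~\cite[Appendix~C]{deng}, each selection problem has its own exchange argument and its own greedy analysis. Our argument is also an exchange. Reducing a subset problem to consecutive blocks of a sorted list is familiar from least trimmed squares in one dimension~\cite{rousseeuw}.

\section{Spectral Embeddings with Bilinear Forms}\label{sec:setup}

We use the notation of~\cite{deng}. A dissimilarity matrix is a symmetric $D\in\R^{n\times n}$ with zero diagonal. Let $\one$ be the all-ones vector and $C=I-\frac1n\one\one^T$. Fix an eigendecomposition of the Gram matrix,
\[
B=-\tfrac12CDC=U\Diag(\vl)U^T,\qquad \lambda_1\ge\dots\ge\lambda_n,
\]
where $U$ is orthogonal with columns $u_1,\dots,u_n$. Note that $B\one=0$. For a $k$-element set $W\subseteq[n]$, let $\vw$ be its indicator vector and put $\wb=\one-\vw$. We write $\odot$ for the entrywise product and $x^{(2)}=x\odot x$.

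\begin{definition}[Spectral Embedding]
Let $\tl\in\R^n$ vanish outside $W$. Its embedding is $\tilde X=\Diag(\tl)^{1/2}U^T$, with columns $\tilde X_1,\dots,\tilde X_n$. The associated Gram matrix and dissimilarities are
\[
\tilde B=\tilde X^T\tilde X=U\Diag(\tl)U^T,\qquad
\tilde D_{ij}=(\tilde X_i-\tilde X_j)^T(\tilde X_i-\tilde X_j),
\]
and its STRESS is $\norm{\tilde D-D}_F^2$. The embedding is \emph{centered} if $\tilde B\one=0$.
\end{definition}

Negative entries of $\tl$ give imaginary coordinates, and transposes involve no conjugation. We allow $\tl$ to have zeros inside $W$. This includes the case of exactly $k$ nonzero entries in~\cite{deng} and ensures that the minimizer below is always admissible.

Since $B\one=0$, we have $u_i\perp\one$ whenever $\lambda_i\ne0$. Centering is therefore automatic unless a zero eigenvalue is replaced by a nonzero one. In~\cite{deng} it is not listed as a hypothesis, but it is asserted in Lemma~10 and used in the proof. Section~\ref{sec:beyond} shows that it cannot simply be omitted and treats all remaining cases.

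\section{Theoretical Results for Centered Embeddings}

We first fix $W$ and analyze the error, and then turn to the choice of $W$.

\subsection{Error Analysis}

Put $\dl=\vl-\tl$ and
\begin{gather*}
\tilde C_1=4\bigl[\wb^T\vl^{(2)}+\vw^T(\dl)^{(2)}\bigr],\qquad
\tilde C_2=4\bigl[\wb^T\vl+\vw^T\dl\bigr]^2,\\
\tilde C_3=2n\norm{(U\odot U)\dl}^2-\tilde C_2/2.
\end{gather*}
The following is the main theorem of~\cite{deng}. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $D$ be any dissimilarity matrix and let $W\subseteq[n]$ have $k$ elements.
\begin{enumerate}
\item Every centered embedding satisfies $\norm{\tilde D-D}_F^2=\tilde C_1+\tilde C_2+\tilde C_3$, with $\tilde C_3\ge0$.
\item Over all $\tl$ vanishing outside $W$, the minimum of $\tilde C_1+\tilde C_2$ is
\[
M(W):=4\wb^T\vl^{(2)}+\frac{4(\wb^T\vl)^2}{k+1},
\quad\text{attained only at}\quad
\tl^*=\vl\odot\vw+\frac{\wb^T\vl}{k+1}\,\vw .
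\]
\end{enumerate}
\end{theorem}

The proof identifies the three terms through the residual $E=B-\tilde B$. They are the sums over all $i,j$ of $4E_{ij}^2$, of $4E_{ii}E_{jj}$, and of $(E_{ii}-E_{jj})^2$. In particular, the lower bound $\tilde C_1+\tilde C_2$ in part~1 is exact precisely when $E$ has constant diagonal.

\begin{remark}
The Neuc-MDS choice $\tl=\vl\odot\vw$ is centered for every $W$. Hence part~1 contains~\cite[Theorem~2]{deng} with no extra condition.
\end{remark}

\subsection{A Sliding Window for Eigenvalue Selection}

Let $T=[n]\setminus W$ be the set of $m=n-k$ discarded indices, and define
\[
F(T)=\sum_{i\in T}\lambda_i^2+\alpha\Bigl(\sum_{i\in T}\lambda_i\Bigr)^2 .
\]
Then $\tilde C_1+\tilde C_2=4F(T)$, with $\alpha=1$ for Neuc-MDS and $\alpha=1/(k+1)$ for the choice $\tl^*$ of Neuc-MDS$^+$. One rule solves both selection problems; see Appendix~\ref{app:select} for the proof.

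\begin{theorem}\label{thm:select}
Let $0<\alpha\le1$, and let $r$ be the number of positive terms among
\[
g_j=(1-\alpha)(\lambda_j+\lambda_{j+m})+2\alpha\sum_{i=j}^{j+m}\lambda_i,\qquad 1\le j\le k.
\]
Retaining the $r$ largest and the $k-r$ smallest eigenvalues minimizes $F$ over all $m$-element sets $T$. The former are positive. The latter are nonpositive, and are negative if $k\le\rank B$. Given the sorted eigenvalues, this selection takes $O(n)$ arithmetic operations.
\end{theorem}

For $k\le\rank B$ the rule selects no zero eigenvalue, so the resulting embedding is centered. For larger $k$ every selection contains a zero, and the nonzero eigenvalues alone reproduce $D$ exactly.

\section{Beyond Centered Embeddings}\label{sec:beyond}

Read without centering, the decomposition in~\cite[Theorem~6]{deng} is false. Take $n=2$ and $D_{12}=2$, so that $\vl=(1,0)^T$ and $u_2=\one/\sqrt2$. With $W=\{2\}$ and $\tl=(0,2)^T$, the two embedded points coincide and the STRESS is $8$. However, $(\tilde C_1,\tilde C_2,\tilde C_3)=(20,4,0)$. The next result, proved in Appendix~\ref{app:uncentered}, gives the correct general statement.

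\begin{proposition}\label{prop:uncentered}
Let $\tl$ vanish outside $W$, with no centering assumed, and let $E=B-\tilde B$.
\begin{enumerate}
\item $\norm{\tilde D-D}_F^2=\tilde C_1+\tilde C_2+\tilde C_3+8\sum_iE_{ii}(\tilde B\one)_i$.
\item For a suitable choice of the eigenvectors in $\ker B$, the same $\tilde D$ comes from a centered embedding with the same $W$. Consequently $\norm{\tilde D-D}_F^2\ge M(W)$.
\end{enumerate}
\end{proposition}

Thus the printed identity holds exactly when the last sum in part~1 vanishes. By part~2, requiring centering excludes no output matrix $\tilde D$.

\section{Discussion and Conclusion}

The error analysis of Neuc-MDS comes down to two cancellations. The mixed terms in STRESS vanish because the residual Gram matrix has zero row sums. The linear terms at $\tl^*$ vanish because the discarded trace is shared equally among the $k$ shifts and the residual trace. As in~\cite{deng}, the optimality statements concern $\tilde C_1+\tilde C_2$. Minimizing STRESS itself also involves the diagonal of the residual, which depends on the eigenvectors.

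\begin{thebibliography}{10}

\bibitem{criscitiello}
C.~Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

\bibitem{critchley}
F.~Critchley. On certain linear mappings between inner-product and squared-distance matrices. \emph{Linear Algebra Appl.}, 105:91--107, 1988.

\bibitem{deng}
C.~Deng, J.~Gao, K.~Lu, F.~Luo, H.~Sun, and C.~Xin. Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms. arXiv:2411.10889, 2024.

\bibitem{gower}
J.~C. Gower. Properties of Euclidean and non-Euclidean distance matrices. \emph{Linear Algebra Appl.}, 67:81--97, 1985.

\bibitem{hayden}
T.~L. Hayden and J.~Wells. Approximation by matrices positive semidefinite on a subspace. \emph{Linear Algebra Appl.}, 109:115--130, 1988.

\bibitem{qi}
H.-D. Qi and X.~Yuan. Computing the nearest Euclidean distance matrix with low embedding dimensions. \emph{Math. Program.}, 147:351--389, 2014.

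\bibitem{rousseeuw}
P.~J. Rousseeuw and A.~M. Leroy. \emph{Robust Regression and Outlier Detection}. Wiley, 1987.

\bibitem{sonthalia}
R.~Sonthalia, G.~Van Buskirk, B.~Raichel, and A.~C. Gilbert. How can classical multidimensional scaling go wrong? In \emph{NeurIPS}, 2021. arXiv:2110.11430.

\bibitem{torgerson}
W.~S. Torgerson. Multidimensional scaling: I. Theory and method. \emph{Psychometrika}, 17:401--419, 1952.

\bibitem{zeng}
Y.~Zeng, A.~G. Zhang, H.~Chen, and Q.~Sun. Classical multidimensional scaling with noisy data. arXiv:2612.26802, 2026.

\end{thebibliography}

\appendix

\section{Proof of the Error Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta\lambda_i=\lambda_i$ outside $W$, we have $\tilde C_1=4\norm{\dl}^2$ and $\tilde C_2=4(\one^T\dl)^2$.

\emph{Part 1.} Let $E=B-\tilde B=U\Diag(\dl)U^T$. A difference $v=e_i-e_j$ of standard basis vectors satisfies $Cv=v$, so $v^TBv=-\frac12v^TDv=D_{ij}$. Also $v^T\tilde Bv=\tilde D_{ij}$ by definition. Hence $D_{ij}-\tilde D_{ij}=E_{ii}+E_{jj}-2E_{ij}$, and squaring gives
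\begin{equation}\label{eq:entry}
(D_{ij}-\tilde D_{ij})^2=4E_{ij}^2+4E_{ii}E_{jj}+(E_{ii}-E_{jj})^2-4E_{ij}(E_{ii}+E_{jj}).
\end{equation}
Sum over all $i,j$. The last term contributes zero, because the rows and columns of $E$ sum to zero. As the diagonal of $E$ is $(U\odot U)\dl$, the first three contribute
\[
4\norm{E}_F^2=\tilde C_1,\qquad 4(\tr E)^2=\tilde C_2,\qquad 2n\sum_iE_{ii}^2-2(\tr E)^2=\tilde C_3 .
\]
The third is a sum of squares, so $\tilde C_3\ge0$.

\emph{Part 2.} Put $\mu=\wb^T\vl/(k+1)$ and write $\tl=\tl^*+h$, where $h$ vanishes outside $W$. Then $\Delta\lambda_i=-(\mu+h_i)$ on $W$, and $\one^T\dl=(k+1)\mu-k\mu-\one^Th=\mu-\one^Th$. Therefore
\begin{align*}
\tfrac14(\tilde C_1+\tilde C_2)
&=\wb^T\vl^{(2)}+\sum_{i\in W}(\mu+h_i)^2+(\mu-\one^Th)^2\\
&=\underbrace{\wb^T\vl^{(2)}+(k+1)\mu^2}_{M(W)/4}+\norm{h}^2+(\one^Th)^2,
\end{align*}
which is smallest exactly when $h=0$.
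\end{proof}

\section{Proof of the Selection Rule}\label{app:select}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
For $A\subseteq[n]$ and $p\in A$,
\begin{equation}\label{eq:delete}
F(A\setminus\{p\})=F(A)-(1-\alpha)\lambda_p^2-2\alpha\lambda_p\sum_{i\in A}\lambda_i .
\end{equation}
For fixed $A$ this is concave in $\lambda_p$, so it is minimized at $p=\min A$ or $p=\max A$.

Suppose an optimal $T$ omits an index $b$ with $\min T<b<\max T$. Deleting one of the two ends of $A=T\cup\{b\}$ is then at least as good as deleting $b$, and gives an optimal set with smaller $\max T-\min T$. Repeating this, we find that one of the windows $T_j=\{j+1,\dots,j+m\}$, $0\le j\le k$, is optimal.

Applying~\eqref{eq:delete} to the two ends of $A=\{j,\dots,j+m\}$ gives
\[
F(T_{j-1})-F(T_j)=(\lambda_j-\lambda_{j+m})\,g_j .
\]
The first factor is nonnegative, and $g_1\ge\dots\ge g_k$. So $F(T_j)$ is nonincreasing up to $j=r$ and nondecreasing afterwards, and $T_r$ is optimal. Prefix sums give all the $g_j$ in $O(n)$ operations.

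For the signs, note that $g_j$ is a combination of $\lambda_j\ge\dots\ge\lambda_{j+m}$ with positive coefficients. If $r\ge1$, then $g_r>0$ forces $\lambda_r>0$. If $r<k$, then $g_{r+1}\le0$ forces $\lambda_{r+m+1}\le0$. Equality requires all $m+1$ values $\lambda_{r+1},\dots,\lambda_{r+m+1}$ to vanish, and then $\rank B<k$.
\end{proof}

\section{Proof for Uncentered Embeddings}\label{app:uncentered}

\begin{proof}[Proof of Proposition~\ref{prop:uncentered}]
Appendix~\ref{app:main} uses centering only for the last term of~\eqref{eq:entry}. In general that term sums to $-8\sum_iE_{ii}(E\one)_i$, and $E\one=-\tilde B\one$. This proves part~1.

For part~2, the matrix $C\tilde BC$ annihilates $\one$. It gives the same dissimilarities as $\tilde B$, because $C(e_i-e_j)=e_i-e_j$. Let $Z=\{i\in W:\lambda_i=0\}$. Since $Cu_i=u_i$ when $\lambda_i\neq0$,
\[
C\tilde BC=\sum_{i\in W\setminus Z}\tilde\lambda_iu_iu_i^T+N,
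\qquad N=\sum_{i\in Z}\tilde\lambda_i(Cu_i)(Cu_i)^T .
\]
The symmetric matrix $N$ has rank at most $|Z|$, and its range lies in $\ker B$ because $BC=B$. Replace the columns of $U$ spanning $\ker B$ by an orthonormal basis of $\ker B$ consisting of eigenvectors of $N$, placing those with nonzero eigenvalue at positions in $Z$. The resulting orthogonal matrix $U'$ satisfies $B=U'\Diag(\vl)(U')^T$ and $C\tilde BC=U'\Diag(\tl')(U')^T$ for some $\tl'$ vanishing outside $W$. This is the required centered embedding, and Theorem~\ref{thm:main} applied to it gives the bound.
\end{proof}

\end{document}
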